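# Avoidance of artificial critical points in finite precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automatic differentiation of nonsmooth programs creates artificial critical points. Randomly initialized stochastic gradient methods are known to avoid them, provided that all operations are exact. We show that this protection does not survive rounding: on a convex program in two variables it fails with high probability, even if the errors are bounded by an arbitrarily high power of the step size. We then prove that another mechanism, nonresonance, does survive. For almost every linear perturbation of the loss, and from every initial point, bounded mini-batch sequences converge almost surely to a Clarke critical point as soon as the errors are negligible with respect to the steps. With a constant step, $O(\log(1/\varepsilon))$ bits and polynomially many iterations give $\varepsilon$-correct derivatives and $\varepsilon$-Clarke criticality on average. The precision does not depend on the length of the training.

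## 1 Introduction

Algorithmic differentiation (AD) is routinely applied to programs with kinks and branches. Its output then depends on the program, and it may vanish at points which are not critical for the function. Bolte and Pauwels [1] modelled this behaviour and proved that it is harmless over the reals: for almost every initial point and almost every scaling of the steps, mini-batch gradient descent only accumulates at Clarke critical points. The reason is that the iterates never enter the null set on which AD is wrong.

A computer cannot distinguish this null set from a thin neighborhood of it. Moreover, training is attracted by kinks, and experiments show that it does meet them at the usual precisions [5]. We ask whether artificial critical points remain harmless when every operation is rounded.

### 1.1 Does random initialization protect backpropagation?

**A small program:** Consider on $\mathbb R^2$
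$$
J(y,z)=\max\big\{\operatorname{relu}(y)+\operatorname{relu}(-y)+z,\ \ \operatorname{relu}(y)-\operatorname{relu}(-y)-z/2,\ \ -1\big\}.\tag{1}
$$
We use the convention $\operatorname{relu}'(0)=0$, and a maximum is differentiated through one of its maximal arguments. As a function, $J=\max\{|y|+z,\ y-z/2,\ -1\}$ is convex with minimum $-1$. The origin, where $J=0$, is therefore not critical.

On the line $y=0$, AD returns a null derivative in $y$. Gradient descent with vanishing nonsummable steps stays on this line and converges to the origin. In exact arithmetic only countably many values of $y_0$ lead to the line. All other runs are subgradient sequences, and satisfy $\inf_k J(y_k,z_k)=-1$.

**Kinks attract very strongly:** While $z>0$, the first coordinate oscillates according to $y_{k+1}=y_k-\gamma_k\operatorname{sign}(y_k)$. One might expect it to be spread over $[-\gamma_k,\gamma_k]$. In fact the successive steps cancel to higher and higher order, and the trap is soon within reach of a very small error.

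**Theorem 1 (Random initialization does not withstand rounding).** *Fix $\beta\in(0,1)$, $q\ge1$ and $\delta>0$. There exists $Z>0$ such that the following holds for all small enough $c>0$. Apply gradient descent with AD to (1), with steps $\gamma_k=c(k+1)^{-\beta}$ and an initial point uniform in $[0,1]\times[Z,Z+1]$. Let all operations be exact, except that $y_{k+1}$ is replaced by $0$ when $|y_{k+1}|\le\gamma_k^q$. Then, with probability at least $1-\delta$, the iterates converge to the origin.*

### 1.2 Contribution and related work

The cancellation behind Theorem 1 comes from a rational relation between the slopes $1$ and $-1$. We call such a relation a resonance. We show that, without resonances, artefacts are harmless in finite precision.

**Nonresonance:** To hold a sequence near a noncritical point, AD must be wrong at a positive fraction of the iterations. The sequence must then return to the same kink after a bounded number of steps, and this forces a resonance. Add a linear term $-\langle v,\cdot\rangle$, a *tilt*, to the loss. The tilts for which a possible limit point is resonant form a countable union of sets of codimension at least one (Propositions 2 and 3).

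**Avoidance of traps with rounding:** For almost every tilt, bounded runs converge almost surely to a Clarke critical point (Theorem 2). This holds from every initial point, including points where AD is wrong, for every scaling of the steps, and for adversarial errors of size $o(\gamma_k)$.

**Bits and iterations:** Complexity was left open in [1]. Theorem 3 gives polynomial iteration complexity for Clarke criticality, with a logarithmic number of bits and uniformly in the horizon. It applies to an arbitrary loss after one small random tilt, drawn once before training.

**Related work:** The avoidance results of [1, 3, 4] use exact arithmetic and exclude a null set of initial points. Inexact subgradient methods are studied in [7]. An AD artefact is an error of order one, so results for small gradient errors do not remove it. The proportion of machine numbers at which AD is wrong is estimated in [6] for neural networks. Theorem 1 shows that a small proportion need not be rarely visited. Kakade and Lee [8] modify AD to obtain true subgradients, and raise the question of numerical stability. The coding of $y$ in (1) is one of their examples.

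The methods of [10, 11] have dimension-free complexity, but sample fresh random points throughout the run. Chzhen and Schechtman [9] obtain rates for deterministic subgradient descent on semialgebraic functions. We do not know of an earlier result excluding artificial limits under rounding for the general programs of [1].

Genericity with respect to tilts is standard in variational analysis, see [14]. Our dimension count follows the idea that subdifferential graphs are small [12], see also [13]. The cancellation used in Theorem 1 was discovered for greedy harmonic sums by Bettin, Molteni and Sanna [16].

**Notations.** The Euclidean norm of $\mathbb R^p$ is $|\cdot|$ and $B$ is its closed unit ball. We write $\partial^c$ for the Clarke subdifferential, and $\operatorname{conv}$, $\operatorname{aff}$ for the convex and affine hulls. Proofs are in the Appendix.

## 2 Programs in finite precision

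### 2.1 Selections and branches

**Definition 1 (Analytic selection).** A continuous $f\colon\mathbb R^p\to\mathbb R$ is an *analytic selection* with *pieces* $f_1,\dots,f_m$ if:

- the pieces are real analytic on $\mathbb R^p$;
- $f(x)=f_{s(x)}(x)$ for an index $s$ whose level sets are described by finitely many analytic equalities and inequalities.

Some pieces may never be selected.

**Examples:** The elementary selections of [1, Definition 3], whose log-exp pieces are defined on $\mathbb R^p$, are analytic selections. This covers networks built from affine maps, ReLU, max-pooling, sorting and softmax, with square, hinge or logistic losses.

As in [1], a program is a finite acyclic graph in which each node applies a selection to its predecessors. A *branch* is a choice of one piece at every node. It defines an analytic function of the inputs. By the argument of [1, Proposition 1], the program computes an analytic selection whose pieces are its branches. We keep all branches in the list, since a machine may follow one which is impossible in exact arithmetic.

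Say that backpropagation is *executed with precision $u$* if:

- at each node, the machine chooses a piece whose value at the computed arguments is within $u$ of the value of the node function;
- this piece, its partial derivatives, and each operation of the backward pass are evaluated with error at most $u$.

On a bounded set, $b$ bits correspond to $u$ of order $2^{-b}$.

**Proposition 1 (Rounded backpropagation differentiates an almost active branch).** *Let a program compute $f$, and let $K$ be compact. There exists $C$ such that, for $x\in K$ and $u\le1$, an execution with precision $u$ follows a branch $f_j$ with $|f_j(x)-f(x)|\le Cu$, and returns a vector within $Cu$ of $\nabla f_j(x)$.*

### 2.2 Rounded mini-batch sequences

Let $f_1,\dots,f_n$ be analytic selections, where $f_i$ has pieces $f_{i1},\dots,f_{im}$. Set
$$
J=\frac1n\sum_{i=1}^nf_i,\qquad J_v=J-\langle v,\cdot\rangle\quad(v\in\mathbb R^p).
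$$
For $u\ge0$, define
$$
A(x,u)=\{(i,j):|f_{ij}(x)-f_i(x)|\le u\},\qquad
D(x,u)=\frac1n\sum_{i=1}^n\operatorname{conv}\{\nabla f_{ij}(x):(i,j)\in A(x,u)\}.
$$
We abbreviate $D(x)=D(x,0)$. This set contains $\partial^cJ(x)$. A point with $v\in D(x)\setminus\partial^cJ(x)$ is an *artificial critical point* of $J_v$.

Batches $I_k\subset\{1,\dots,n\}$ are nonempty and satisfy $\mathbb E[\mathbf 1_{i\in I_k}/|I_k|]=1/n$ for every $i$. Uniform sampling among nonempty subsets, or among subsets of a given size, has this property.

**Definition 2 (Run).** A *run* for $J_v$, with deterministic steps $\gamma_k>0$ and precisions $u_k\ge0$, is a sequence
$$
x_{k+1}=x_k-\gamma_k(g_k-v)+e_k,\qquad g_k=\frac1{|I_k|}\sum_{i\in I_k}\nabla f_{i,j(k,i)}(x_k),\tag{2}
$$
with $|e_k|\le u_k$ and $(i,j(k,i))\in A(x_k,u_k)$. There is a filtration $(\mathcal F_k)$ such that $x_k$ is $\mathcal F_k$-measurable, $I_k$ is independent of $\mathcal F_k$, and $I_k$, $j(k,\cdot)$ are $\mathcal F_{k+1}$-measurable.

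By Proposition 1, up to a constant factor in $u_k$, this describes training with rounded backpropagation on a bounded set. The term $e_k$ also absorbs the rounding of $v$ and of the update. Errors and branches may be chosen by an adversary who knows the past and the current batch.

We measure the quality of an iterate by two numbers:
$$
\omega_k=\max_i\ \operatorname{diam}\{\nabla f_{ij}(x_k):(i,j)\in A(x_k,u_k)\},\qquad
\chi_v(x)=\inf\{|y-x|+|w|:w\in\partial^cJ_v(y)\}.
$$
The gradient of the branch used for $f_i$ is within $\omega_k$ of *every* Clarke subgradient of $f_i$ at $x_k$. Thus $\omega_k$ bounds the artefact of AD. The function $\chi_v$ is $1$-Lipschitz and vanishes exactly at the Clarke critical points of $J_v$.

## 3 Kinks and resonances

Fix a closed ball $K$. Let $\mathcal G$ be the finite set of all maps $\frac1{|I|}\sum_{i\in I}\nabla f_{i,j(i)}$. Let $\mathcal W_N$ be the set of averages of at most $N$ elements of $\mathcal G$, repetitions being allowed. An average is determined by its multiplicities, so
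$$
|\mathcal W_N|\le(N+1)^{|\mathcal G|}.
$$

**Definition 3 (Kink).** A *kink at $x$* is a difference $h=f_{ij}-f_{ij'}$ with $(i,j),(i,j')\in A(x,0)$ and $\nabla h(x)\ne0$. Iteration $k$ *meets* this kink if both pairs belong to $A(x_k,u_k)$. In that case $|h(x_k)|\le2u_k$.

**Definition 4 (Resonant tilt).** A vector $v$ is *resonant of order $N$* if there are $x\in K$, a kink $h$ at $x$ and $W\in\mathcal W_N$ such that
$$
v\in\operatorname{aff}D(x),\qquad \langle\nabla h(x),\,W(x)-v\rangle=0.\tag{3}
$$
The set of these vectors is denoted by $V_N$.

The first condition holds at every critical point, artificial or not. The second says that some sequence of at most $N$ steps has no net motion across the kink.

**Example:** For $J(x)=|x|$, with pieces $x$ and $-x$ and with $0\in K$, the resonant tilts are the rational numbers of $[-1,1]$.

**Proposition 2 (Resonances are rare).** *There exists $C$ such that, if $v$ is uniform in a ball of radius $\sigma$, then for all $N\ge1$ and $r>0$,*
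$$
\mathbb P\big(\operatorname{dist}(v,V_N)\le r\big)\le C(N+1)^{|\mathcal G|}\,r/\sigma.
$$
*In particular the closure of $V_N$ is null. Moreover, for almost every $v$, the set $\{x\in\mathbb R^p:v\in D(x)\}$ is at most countable.*

From now on $L\ge1$ bounds $|v|$, and bounds on $K$ the values, gradients and Hessians of all pieces.

**Proposition 3 (A quick return forces a resonance).** *Let $0<\eta\le1$, let $y\in K$ satisfy $\operatorname{dist}(v,D(y))\le\eta$, and let $h$ be a kink at $y$. Suppose that iterations $k$ and $k+s$ meet $h$, where $1\le s\le N$, and that for $k\le t\le k+s$,*
$$
x_t\in K,\qquad |x_t-y|\le\eta,\qquad|\gamma_t/\gamma_k-1|\le\eta,\qquad u_t\le\eta\gamma_k.
$$
*Then $\operatorname{dist}(v,V_N)\le C\eta/|\nabla h(y)|$, where $C$ depends only on $L$.*

**Remark:** This statement is deterministic. It involves neither the initial point nor the errors made before iteration $k$. This is why the precision required below does not grow with the horizon.

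## 4 Rounded backpropagation at work

### 4.1 Convergence from every initial point

**Theorem 2 (Artefacts are harmless in finite precision).** *There is a null set of tilts, depending only on the selections $f_i$ and their pieces, outside of which the following holds. Consider any run for $J_v$, from any initial point, with*
$$
\sum_k\gamma_k=\infty,\qquad\gamma_k=o(1/\log k),\qquad\gamma_{k+1}/\gamma_k\to1,\qquad u_k=o(\gamma_k).
$$
*Almost surely on the event that the run is bounded:*

- *$x_k$ converges to a point $\bar x$ with $0\in\partial^cJ_v(\bar x)$;*
- *$\frac1T\sum_{k<T}\omega_k\to0$ as $T\to\infty$.*

**Remark:** (a) The condition on $u_k$ cannot be relaxed to $u_k\le\kappa\gamma_k$ for a fixed $\kappa>0$. For $J(x)=x^2/2$, such errors can cancel every update at $x=v+\kappa$.

(b) The exceptional set cannot be removed, even for a random initial point and $u_k=\gamma_k^q$. This is Theorem 1.

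### 4.2 How many bits, how many iterations?

We now fix both the step and the precision.

**Definition 5 (Safe tilt).** A tilt $v$ is *$(\varepsilon,C)$-safe* on $K$ if every run for $J_v$ with constant step $\gamma\le\varepsilon^C$ and constant precision $u\le\varepsilon^C\gamma$ satisfies, for all $T\ge\varepsilon^{-C}/\gamma$,
$$
\mathbb E\Big[\mathbf 1_{\{x_0,\dots,x_T\in K\}}\ \frac1T\sum_{k<T}\big(\omega_k+\chi_v(x_k)\big)\Big]\le\varepsilon.\tag{4}
$$

**Theorem 3 (Logarithmic precision, polynomial time).** *Fix the selections $f_i$ and the ball $K$.*

1. *For almost every $v$, there exists $C$ such that $v$ is $(\varepsilon,C)$-safe for all $\varepsilon\in(0,1/2]$.*
2. *There exists $C$ such that, for every $\varepsilon\in(0,1/2]$, a tilt drawn uniformly in $\varepsilon B$ is $(\varepsilon,C)$-safe with probability at least $1-\varepsilon$.*

Take $\gamma=\varepsilon^C$ and $u=\varepsilon^{2C}$. The machine needs $O(\log(1/\varepsilon))$ bits, and (4) holds after $\varepsilon^{-2C}$ iterations and at all later times. The logarithmic order is optimal, since the quadratic example above requires $u\le\varepsilon\gamma$. As $\chi_0\le\chi_v+|v|$, the second statement gives $2\varepsilon$-criticality for the *original* loss $J$, with no genericity assumption.

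### 4.3 The selection structure is needed

The exact-arithmetic theory extends from selections to general tame functions [2, 4]. Theorems 2 and 3 do not: a Euclidean norm, which is not a selection of smooth pieces near the origin, is enough to break them.

On $\mathbb R^3$, set $b_\pm=(\pm\frac35,\frac45,0)$ and $\psi_\pm(x)=\min\{|x|,\ \langle b_\pm,x\rangle+|x|/200\}$. Writing $x=(x^1,x^2,x^3)$, consider the program
$$
J(x)=\max\big\{\psi_+(x)+\operatorname{relu}(x^3)-\operatorname{relu}(-x^3),\ \psi_-(x)\big\}-\tfrac45x^2.\tag{5}
$$

**Proposition 4 (A trap which resists all small tilts).** *For the Lipschitz semialgebraic function (5) and all $v$ near $0$, $J_v$ has no Clarke critical point. Nevertheless:*

- *for every constant step $\gamma$, exact gradient descent with AD has an orbit of period two on the sphere of radius $\gamma/2$;*
- *if $\gamma_k\to0$ and $\gamma_{k+1}/\gamma_k\to1$, it has a trajectory with errors $o(\gamma_k)$ which converges to $0$.*

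Two-cycles of rescaled iterates are also used by Li and Hu [15], to obtain convergence to a Clarke critical point which is not a minimizer.

## 5 Conclusion

In exact arithmetic, artefacts of AD are harmless because they are never met. With rounding they can be met with high probability, and they can stop the training. On generic problems they are nevertheless harmless, because the iterates cannot meet them often. This explanation needs no random initialization, and comes with polynomial complexity.

The constant in Theorem 3 depends on the number of branches and on a Łojasiewicz exponent. It can be very large, so the theorem does not certify a particular floating-point format. Bounds polynomial in the size of the program remain open, as does the case of adaptive methods.

## Broader impact

This work is theoretical. It shows that guarantees which discard a null set of initial points should be checked for stability before being applied to numerical software.

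# Appendix

## A Auxiliary results

### A.1 Selections

We use two facts from [17, Chapter 4]. A continuous selection of finitely many $L$-Lipschitz functions on a convex set is $L$-Lipschitz. The Clarke subdifferential at $x$ of a continuous selection $f$ of $C^1$ pieces $f_j$ is the convex hull of the $\nabla f_j(x)$ for which $x\in\operatorname{cl}\operatorname{int}\{f=f_j\}$.

For $\pi\in\{1,\dots,m\}^n$, set $F_\pi=\frac1n\sum_if_{i\pi_i}$ and $R_\pi=\operatorname{cl}\operatorname{int}\{J=F_\pi\}$. With Clarke's sum rule, these facts give
$$
\partial^cJ(x)=\operatorname{conv}\{\nabla F_\pi(x):x\in R_\pi\}\subset D(x),\tag{6}
$$
$$
A(y,u)\subset A(x,\,u+2L|x-y|)\qquad(x,y\in K).\tag{7}
$$

For a run, write $\bar g_k=\mathbb E[g_k\mid\mathcal F_k]$ and $\xi_k=g_k-\bar g_k$. The assumption on the batches gives $\bar g_k\in D(x_k,u_k)$. This set has diameter at most $\omega_k$ and contains $\partial^cJ(x_k)$. Hence
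$$
\bar g_k\in D(x_k,u_k),\qquad\operatorname{dist}(\bar g_k,\partial^cJ(x_k))\le\omega_k.\tag{8}
$$

### A.2 Definability

*Definable* refers to the o-minimal structure of globally subanalytic sets [18]. The restrictions to $K$ of the $f_i$, of their pieces and of the gradients of these pieces are definable. So are the sets $R_\pi\cap K$. We use the following two results.

**Łojasiewicz inequality** [19, Section 6]. If $\varphi\colon K\to[0,\infty)$ is continuous, definable and has a zero, there are $C,\theta>0$ such that $\operatorname{dist}(x,\varphi^{-1}(0))\le C\varphi(x)^\theta$ on $K$.

**Covering bound** [20, Chapters 3 and 5]. Given a definable family of subsets of $\mathbb R^p$ with empty interior, there is $C$ with the following property. For $0<r\le\sigma$, the intersection of any member with any ball of radius $\sigma$ is covered by at most $C(\sigma/r)^{p-1}$ balls of radius $r$. The constant depends only on $p$ and on a bound for the number of connected components of affine sections, and this bound is uniform in a definable family.

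**Lemma 1.** *There are $\theta\in(0,1/4]$ and $C,t_0>0$ such that, for all $x\in K$ and $0<t\le t_0$, some $y\in K$ satisfies*
$$
|y-x|\le Ct^\theta,\qquad A(x,t)\subset A(y,0),\qquad y\in R_\pi\ \text{ whenever }\operatorname{dist}(x,R_\pi\cap K)\le t.
$$

**Proof:** Consider the finite family formed by the functions $|f_{ij}-f_i|$ and the distances to the nonempty sets $R_\pi\cap K$. The maximum of any nonempty subfamily is continuous and definable. Either it is bounded below on $K$ by a positive number, or it satisfies a Łojasiewicz inequality. Take $t_0\le1$ below all these positive bounds, and take common constants $C,\theta$. Apply the inequality to the subfamily of functions which are at most $t$ at $x$. ∎

## B Proofs of Propositions 1, 2 and 3

**Proof of Proposition 1:** Compare the computed value of a node with its exact value in the program, and with its exact value in the executed branch. Node functions and their pieces are locally Lipschitz. By induction along the graph, both differences are $O(u)$, uniformly on $K$ and over the finitely many branches. At the output this gives $|f_j(x)-f(x)|=O(u)$.

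The computed partial derivatives are then within $O(u)$ of those of the executed branch. The backward pass applies a fixed number of sums and products to these bounded quantities. Its result is $\nabla f_j(x)+O(u)$. ∎

**Proof of Proposition 2:** Given $x$, choose $\pi$ with $(i,\pi_i)\in A(x,0)$ for all $i$. By definition of $D$,
$$
\operatorname{aff}D(x)=\nabla F_\pi(x)+\operatorname{span}\{\nabla h(x):h\text{ is a kink at }x\}.\tag{9}
$$
Choose kinks $h_1,\dots,h_d$, with $d\ge0$, whose gradients at $x$ form a basis of this span. The point $x$ belongs to
$$
\mathcal M=\{y:\ h_1(y)=\dots=h_d(y)=0,\ \ \nabla h_1(y),\dots,\nabla h_d(y)\text{ independent}\},
$$
which is a manifold of dimension $p-d$. Every $v\in\operatorname{aff}D(x)$ has the form $\Phi(x,\mu)$, where
$$
\Phi\colon\mathcal M\times\mathbb R^d\to\mathbb R^p,\qquad\Phi(y,\mu)=\nabla F_\pi(y)+\sum_{l=1}^d\mu_l\nabla h_l(y).
$$
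There are finitely many such maps, each smooth on a manifold of dimension $p$. By Sard's theorem, almost every $v$ is a regular value of all of them. Its preimages are then discrete, hence at most countable. This proves the last assertion.

Now fix a linear combination $W$ of elements of $\mathcal G$. Let $V(W)$ be the set of $v$ satisfying (3) for some $x\in K$ and some kink $h$ at $x$. In the construction above we may take $h_1=h$. The equation
$$
\langle\nabla h_1(y),\,W(y)-\Phi(y,\mu)\rangle=0
$$
determines $\mu_1$ as a smooth function of $(y,\mu_2,\dots,\mu_d)$, since the coefficient of $\mu_1$ is $-|\nabla h_1(y)|^2\neq0$. Thus $V(W)$ lies in finitely many smooth images of manifolds of dimension $p-1$, and has empty interior.

The sets $V(W)$ form a definable family, parametrized by the coefficients of $W$. Apply the covering bound in the concentric ball of radius $2\sigma$. For $r\le\sigma$ it gives $\mathbb P(\operatorname{dist}(v,V(W))\le r)\le Cr/\sigma$, with $C$ independent of $W$. For $r>\sigma$ this is trivial if $C\ge1$. Sum over $W\in\mathcal W_N$. ∎

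**Proof of Proposition 3:** Let $W\in\mathcal W_N$ be the average of the $s$ maps of $\mathcal G$ used at iterations $k,\dots,k+s-1$. By (2) and the hypotheses,
$$
x_{k+s}-x_k=-s\gamma_k\big(W(y)-v+O(\eta)\big).
$$
The segment $[x_k,x_{k+s}]$ lies in $K$, within $\eta$ of $y$. The mean value theorem gives
$$
h(x_{k+s})-h(x_k)=-s\gamma_k\big(\langle\nabla h(y),W(y)-v\rangle+O(\eta)\big).
$$
The left side is at most $4\eta\gamma_k$ in absolute value. Therefore $\langle\nabla h(y),W(y)-v\rangle=O(\eta)$.

Take $v'\in D(y)$ with $|v'-v|\le\eta$, and set
$$
v''=v'+\frac{\langle\nabla h(y),W(y)-v'\rangle}{|\nabla h(y)|^2}\,\nabla h(y).
$$
By (9), $v''\in\operatorname{aff}D(y)$. It also satisfies the equation in (3), so $v''\in V_N$. Finally $|v''-v|=O(\eta/|\nabla h(y)|)$, because $|\nabla h(y)|\le2L$. ∎

## C Convergence to a Clarke critical point

**Proof of Theorem 2:** We exclude the tilts for which $S=\{x:v\in D(x)\}$ is uncountable. We also exclude the closures of the sets $V_N$, for all $N$ and all balls $K$ centered at $0$ with integer radius. By Proposition 2 this removes a null set. It suffices to argue on the event that the run stays in one such ball $K$.

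*Step 1: the noise.* The variables $\xi_k\mathbf 1_{x_k\in K}$ are bounded martingale differences. Consider a block starting at $k$ whose steps sum to at most $2$. The sum of their squares is at most $2\sup_{t\ge k}\gamma_t=o(1/\log k)$. The maximal Azuma–Hoeffding inequality and the Borel–Cantelli lemma give, almost surely on our event,
$$
\sup\Big\{\Big|\sum_{t=k}^{k'}\gamma_t\xi_t\Big|:\ \sum_{t=k}^{k'}\gamma_t\le2\Big\}\longrightarrow0\qquad(k\to\infty).\tag{10}
$$

*Step 2: convergence to a point of $S$.* This is the usual differential inclusion argument [21, 22]. Let $X$ be the piecewise affine curve which passes through $x_k$ at time $\gamma_0+\dots+\gamma_{k-1}$. The curves $X(a+\cdot)$ on $[0,1]$, $a\in\mathbb N$, are uniformly bounded and uniformly Lipschitz. Let $z$ be a uniform limit of them along a sequence $a\to\infty$.

The set $D(\bar x)$ is compact and convex, and $D(x,u)\subset D(\bar x)+o(1)B$ as $(x,u)\to(\bar x,0)$. Take a weak limit of the step functions defined by $\bar g_k$. Using (8), (10) and $e_k=o(\gamma_k)$, we obtain $\dot z\in v-D(z)$ almost everywhere.

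The Lipschitz functions $f_i\circ z$ and $f_{ij}\circ z$ have the same derivative almost everywhere on the set where they coincide. So, for almost every $t$, we have $(J_v\circ z)'(t)=\langle w-v,\dot z(t)\rangle$ for all $w\in D(z(t))$. Taking $w=v-\dot z(t)$ gives
$$
J_v(z(0))-J_v(z(1))=\int_0^1|\dot z|^2.
$$
In particular, if $J_v(z(0))\le J_v(z(1))$, then $z$ is a constant belonging to $S$.

Suppose that $J_v(X(a))$ does not converge. Choose a level $b\notin J_v(S)$ strictly between its lower and upper limits. For infinitely many $a$ we have $J_v(X(a))\le b<J_v(X(a+1))$. A limit curve along these indices is a constant in $S$ with value $b$, a contradiction.

Hence $J_v(X(a))$ converges and every limit curve is a constant in $S$. The accumulation set of $(x_k)$ is therefore countable. It is also connected, since $x_{k+1}-x_k\to0$. So $x_k\to\bar x\in S$.

*Step 3: kinks are met with zero frequency.* Let $h$ be a kink at $\bar x$, and fix $N$. Suppose that $h$ is met infinitely often by two iterations at most $N$ apart. Proposition 3 applies with $y=\bar x$ and arbitrarily small $\eta$. It places $v$ in the closure of $V_N$, which was excluded.

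The gaps between iterations meeting $h$ thus tend to infinity. These iterations have density zero. They also have density zero for the weights $\gamma_k$, because $\gamma_{k+1}/\gamma_k\to1$ and $\sum\gamma_k=\infty$.

For large $k$ we have $A(x_k,u_k)\subset A(\bar x,0)$. If such an iteration meets no kink at $\bar x$, then for each $i$ all the almost active pieces have the same gradient at $\bar x$. So $\omega_k\to0$ along these iterations. There are finitely many kinks and $\omega_k\le2L$. Both the ordinary and the weighted means of $\omega_k$ therefore tend to $0$.

*Step 4: criticality.* Summing (2) and using (10) gives
$$
\frac{\sum_{k<T}\gamma_k\bar g_k}{\sum_{k<T}\gamma_k}\longrightarrow v.
$$
By (8) and upper semicontinuity, $\operatorname{dist}(\bar g_k,\partial^cJ(\bar x))\le\omega_k+o(1)$. The set $\partial^cJ(\bar x)$ is closed and convex, so Step 3 shows that it contains $v$. ∎

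## D Complexity

In this section, the constants in $O(\cdot)$ depend only on the selections, $K$ and $L$. Set $Q=nm$ and let $\theta$ be as in Lemma 1. Theorem 3 will follow from the next estimate.

**Proposition 5.** *There exists $C_0$, depending only on the selections, $K$ and $L$, with the following property. Let $N\ge1$ be an integer and let $\lambda>0$ satisfy*
$$
C_0N\lambda^\theta\le\min\{1,\operatorname{dist}(v,V_N)\}.\tag{11}
$$
*If $\gamma\le\lambda^{Q+3}$, $u\le\lambda\gamma$ and $T\ge1/(\lambda\gamma)$, then the left side of (4) is at most $C_0/N$.*

We work under these hypotheses. By taking $C_0$ large, we may assume that $\lambda$ is as small as needed. Let $E$ be the event $\{x_0,\dots,x_T\in K\}$.

### D.1 Descent on a suitable scale

Set $a_l=\lambda^{Q+1-l}$ for $l=0,\dots,Q$. For $x_k\in K$, the $Q+1$ sets $A(x_k,a_l)$ are nested, nonempty, and have at most $Q$ elements. Let $l<Q$ be the first index with
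$$
A(x_k,a_l)=A(x_k,a_{l+1}).\tag{12}
$$
We attach to $k$ the quantities
$$
M=\Big\lfloor\frac{a_{l+1}}{8L^2\gamma}\Big\rfloor,\qquad\tau=M\gamma,\qquad z_s=x_{k+s}-x_k.
$$
The integer $M$ is $\mathcal F_k$-measurable. Since $\lambda^Q\le a_{l+1}\le\lambda$,
$$
M\ge\frac{\lambda^{-3}}{16L^2}\ge\frac1\lambda\ge N,\qquad\tau\le\frac\lambda{8L^2},\qquad a_l\le16L^2\lambda\tau.\tag{13}
$$
A step taken from a point of $K$ has length at most $3L\gamma$. So $|z_s|\le3L\tau$ for $s\le M$, as long as the run remains in $K$.

Replace $\xi_t$ by $0$ from the first exit from $K$ onwards. Call $k$ *noisy* if
$$
\Big|\sum_{s<M}\xi_{k+s}\Big|>\lambda M\qquad\text{or}\qquad\Big|\sum_{s<M}\langle\xi_{k+s},z_s\rangle\Big|>\lambda M\tau.
$$
These are sums of martingale differences of size $O(1)$ and $O(\tau)$ respectively. By Chebyshev's inequality, conditionally on $\mathcal F_k$, the index $k$ is noisy with probability $O(1/(M\lambda^2))$. Hence
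$$
\mathbb P(x_k\in K\text{ and }k\text{ is noisy})=O(\lambda).\tag{14}
$$

**Lemma 2.** *On $E$, let $k\le T-\lambda/\gamma$ be an index which is not noisy. There is $1\le s<M$ such that*
$$
J_v(x_{k+s})-J_v(x_k)\le s\gamma\Big(-\frac{|z_M|^2}{\tau^2}+O(\lambda)\Big).
$$

**Proof:** Let $s\le M$. We have $u+6L^2\tau\le a_{l+1}$, so (7) and (12) give $A(x_{k+s},u)\subset A(x_k,a_l)$. Every piece available at $x_{k+s}$ was thus already almost active at $x_k$. For such a piece, Taylor's formula gives
$$
f_i(x_{k+s})-f_i(x_k)=\langle\nabla f_{ij}(x_{k+s}),z_s\rangle+O(u+a_l+\tau^2).
$$
The error is $O(\lambda\tau)$ by (13). Put $\varphi_s=J_v(x_{k+s})-J_v(x_k)$. Taking convex combinations and using (8),
$$
\varphi_s=\langle\bar g_{k+s}-v,z_s\rangle+O(\lambda\tau).
$$
Expand $|z_{s+1}|^2$ using (2). Since $u\tau+\gamma^2=O(\lambda\gamma\tau)$,
$$
|z_{s+1}|^2=|z_s|^2-2\gamma\varphi_s-2\gamma\langle\xi_{k+s},z_s\rangle+O(\lambda\gamma\tau).
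$$
Sum over $s<M$. As $k$ is not noisy and $\varphi_0=0$,
$$
\sum_{s=1}^{M-1}2\gamma^2s\cdot\frac{\varphi_s}{s\gamma}\le-|z_M|^2+O(\lambda\tau^2).
$$
The weights $2\gamma^2s$ add up to $\tau^2(1-1/M)\in[\tau^2/2,\tau^2]$. The smallest of the ratios $\varphi_s/(s\gamma)$ satisfies the claim. ∎

### D.2 Slow motion implies Clarke criticality

An index $k$ which is not noisy is called *slow* if $|z_M|\le\lambda^{1/4}\tau$, and *fast* otherwise.

**Lemma 3.** *On $E$, let $k\le T-\lambda/\gamma$ be slow. If $C_0$ is large enough, then for $k\le t<k+M$,*
$$
\frac1N\sum_{s<N}\omega_{t+s}=O(1/N),\qquad\chi_v(x_t)=O(1/N).
$$

**Proof:** By (13), $k+2M\le T$, and $x_k,\dots,x_{k+2M}$ lie within $\lambda$ of $x_k$. Apply Lemma 1 at $x_k$ with tolerance $3L\lambda$. By (6) and (7), we get a point $y\in K$ such that, for $k\le t\le k+2M$,
$$
|x_t-y|=O(\lambda^\theta),\qquad A(x_t,u)\subset A(y,0),\qquad\partial^cJ(x_t)\subset\partial^cJ(y)+O(\lambda^\theta)B.\tag{15}
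$$
Since $k$ is slow, summing (2) gives
$$
\frac1M\sum_{s<M}\bar g_{k+s}=v+O(\lambda^{1/4}).\tag{16}
$$
By (8) and (15), each $\bar g_{k+s}$ is within $O(\lambda^\theta)$ of the convex set $D(y)$. Thus $\operatorname{dist}(v,D(y))=O(\lambda^\theta)$.

Let $h$ be a kink at $y$ with $|\nabla h(y)|\ge1/N$. Suppose that two iterations of $[k,k+2M]$, at most $N$ apart, meet $h$. Proposition 3 gives $\operatorname{dist}(v,V_N)=O(N\lambda^\theta)$. This contradicts (11) when $C_0$ is large.

So, among any $N$ consecutive iterations of this interval, at most $nm^2$ meet such a kink. At these iterations $\omega_t\le2L$. At the others, (15) gives $\omega_t\le1/N+O(\lambda^\theta)=O(1/N)$. This proves the first estimate.

As $M\ge N$, the mean of $\omega_t$ over $k\le t<k+M$ is also $O(1/N)$. Combining (8), (15) and (16), we obtain $\operatorname{dist}(v,\partial^cJ(y))=O(1/N)$. The second estimate follows, since $|x_t-y|=O(1/N)$. ∎

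### D.3 End of the proof

**Proof of Proposition 5:** On $E$, cut the run into consecutive stretches, starting from $k=0$ and continuing while $k\le T-\lambda/\gamma$. If $k$ is noisy, its stretch is the single iteration $k$. Otherwise it consists of $k,\dots,k+s-1$, with $s$ given by Lemma 2. A stretch has the type of its first index. At most $\lambda/\gamma\le\lambda^2T$ iterations are left over.

Let $T_{\rm noisy}$ and $T_{\rm fast}$ count the iterations in noisy and in fast stretches. The first is at most the total number of noisy indices below $T$. So (14) gives $\mathbb E[\mathbf 1_ET_{\rm noisy}]=O(\lambda T)$.

Along a stretch, the variation of $J_v$ per iteration is at most:

- $O(\gamma)$ if the stretch is noisy;
- $O(\lambda\gamma)$ if it is slow;
- $-\gamma\lambda^{1/2}/2$ if it is fast.

Since $J_v$ is bounded on $K$,
$$
\tfrac12\gamma\lambda^{1/2}\,T_{\rm fast}\le O(1+\lambda\gamma T+\gamma T_{\rm noisy}).
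$$
With $\lambda\gamma T\ge1$, this yields $\mathbb E[\mathbf 1_ET_{\rm fast}]=O(\lambda^{1/2}T)$. The expected proportion, on $E$, of iterations outside slow stretches is therefore $O(\lambda^{1/2})=O(1/N)$.

Lemma 3 applies to every $t$ in a slow stretch. On $E$, both $\omega_t$ and $\chi_v(x_t)$ are bounded by $2L$, and
$$
\sum_{t<T}\omega_t\le\sum_{t\le T-N}\frac1N\sum_{s<N}\omega_{t+s}+O(N).
$$
The left side of (4) is thus $O(1/N+N/T)$. This is $O(1/N)$, because $T\ge\lambda^{-2}\ge N^2$. Enlarging $C_0$ if necessary completes the proof. ∎

**Proof of Theorem 3:** For the first statement, apply Proposition 2 with $r=(N+1)^{-|\mathcal G|-2}$ and use the Borel–Cantelli lemma in each ball of integer radius. Since the closures of the $V_N$ are null, almost every $v$ has a constant $c(v)>0$ with
$$
\operatorname{dist}(v,V_N)\ge c(v)(N+1)^{-|\mathcal G|-2}\qquad\text{for all }N.
$$
For the second statement, $|v|\le1$, so $L$ and $C_0$ can be chosen independently of $v$. Proposition 2 with $\sigma=\varepsilon$ gives $c>0$ such that, for each $N$, with probability at least $1-\varepsilon$,
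$$
\operatorname{dist}(v,V_N)\ge c\,\varepsilon^2(N+1)^{-|\mathcal G|}.
$$

In both cases take $N=\lceil C_0/\varepsilon\rceil$. As $\varepsilon\le1/2$, condition (11) holds with $\lambda=\varepsilon^{C'}$ for some $C'$ independent of $\varepsilon$. In the second case $C'$ is also independent of $v$. Proposition 5 shows that $v$ is $(\varepsilon,C)$-safe with $C=(Q+3)C'$. ∎

## E Traps

**Proof of Theorem 1:** While $z_k>0$ and $y_k\neq0$, the exact iteration gives $z_{k+1}=z_k-\gamma_k$, and $w_k=|y_k|$ satisfies
$$
w_{k+1}=|w_k-\gamma_k|.\tag{17}
$$
Once $y_k=0$, AD keeps it equal to $0$. Then $z_k$ follows the subgradient method for $\max\{z,-z/2\}$ and tends to $0$.

Put $t_k=\gamma_0+\dots+\gamma_{k-1}$. It suffices to find $Z$, independent of $c$, such that with probability at least $1-\delta$ the solution of (17) has $w_k\le\gamma_k^q$ for some $k\ge1$ with $t_k<Z$.

*Step 1: cancellations.* As in [16], we use iterated differences. Define
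$$
\gamma^{(0)}_k=\gamma_k,\qquad\gamma^{(l+1)}_k=\gamma^{(l)}_k-\gamma^{(l)}_{k+2^l}.
$$
The number $\gamma_k^{(l)}$ is an $l$-fold integral of the absolute value of the $l$-th derivative of $t\mapsto c(t+1)^{-\beta}$. It is positive and decreasing in $k$, and $\gamma^{(l)}_k\sim C_l\,c\,k^{-\beta-l}$ uniformly in $c$, with $C_l>0$.

Fix an integer $r>2q$. There is $k_*$, independent of $c$, such that for $k\ge k_*$, $l\le r$ and every integer $b\ge1$,
$$
\gamma^{(l+1)}_k\le\gamma^{(l)}_{k+2^{l+1}},\qquad\gamma^{(l)}_{bk}\le2b^{-\beta}\gamma^{(l)}_k.\tag{18}
$$
We claim that for such $k$ and $l$,
$$
w_k\le\gamma^{(l)}_k\quad\Longrightarrow\quad w_{k+2^l}=\gamma^{(l)}_k-w_k\ \text{ and }\ w_{k+2^{l+1}}=\big|w_k-\gamma^{(l+1)}_k\big|.\tag{19}
$$
For $l=0$ this is (17). Assume it at level $l$, and let $w_k\le\gamma_k^{(l+1)}\le\gamma_k^{(l)}$. Then $w_{k+2^{l+1}}=\gamma^{(l+1)}_k-w_k$. By (18), the level $l$ statement applies again at time $k+2^{l+1}$. It gives $w_{k+2^{l+2}}=|w_k-\gamma^{(l+2)}_k|$, which proves the claim.

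*Step 2: passing to the next level.* Suppose that $w_k$ is uniform in $[0,\gamma^{(l)}_k]$, with $k\ge k_*$ and $l<r$. Set $k_j=k+2^lj$ and $d_j=\gamma^{(l+1)}_{k_j}$. By telescoping, $\sum_{i\ge j}d_i=\gamma^{(l)}_{k_j}$.

If $w_k<d_0+d_2+\cdots$, repeated use of (19) subtracts $d_0,d_2,\dots$ from $w_k$, until $w_{k_j}\in[0,d_j]$ for some even $j$. The hypothesis of (19) holds at each stage by the telescoping identity.

If $w_k>d_0+d_2+\cdots$, then $w_{k_1}=\gamma_k^{(l)}-w_k<d_1+d_3+\cdots$. The same argument applies with odd $j$.

Up to a countable set, $[0,\gamma_k^{(l)}]$ is thus divided into intervals indexed by $j\ge0$, and the $j$-th is mapped isometrically onto $[0,d_j]$ at time $k_j$. Conditionally on $j$, the variable $w_{k_j}$ is uniform in $[0,\gamma_{k_j}^{(l+1)}]$. By telescoping and (18), the probability that $k_j>bk$ is at most $2b^{-\beta}$.

*Step 3: conclusion.* Let $k_c$ be the largest index with $t_{k_c}\le1$. As $c\to0$, we have $k_c\to\infty$ and $ck_c^{1-\beta}\to1-\beta$. With probability $1-o(1)$, $y_0\in[t_k,t_{k+1}]$ for some $k$ with $\sqrt{k_c}\le k<k_c$. Conditionally on this index, $w_k=y_0-t_k$ is uniform in $[0,\gamma_k]$.

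Choose $b$ with $2rb^{-\beta}\le\delta/2$ and apply Step 2 a total of $r$ times. For small $c$, with probability at least $1-\delta$, there is $k'\in[\sqrt{k_c},\,b^rk_c]$ with
$$
w_{k'}\le\gamma^{(r)}_{k'}=O(k_c^{-r/2}).
$$
On this range, $\gamma_{k'}\ge c'/k_c$ for some $c'>0$ independent of $c$. As $r>2q$, we get $w_{k'}\le\gamma_{k'}^q$ for small $c$. Finally $t_{k'}\le c(b^rk_c)^{1-\beta}/(1-\beta)$, which is bounded as $c\to0$. Any larger constant $Z$ is suitable. ∎

**Proof of Proposition 4:** Let $x\neq0$. If $\psi_\pm(x)=|x|$, then $\langle b_\pm,x/|x|\rangle\ge199/200$, so $x/|x|$ is within $1/10$ of $b_\pm$. The gradient of the other argument of $\psi_\pm$ is within $1/200$ of $b_\pm$. Almost everywhere, $\nabla J$ is therefore within $1/10$ of $(\frac35,0,1)$ or of $(-\frac35,0,0)$.

Both vectors have scalar product $3$ with $d=(-5,0,6)$, and $|d|<8$. Hence $\langle w,d\rangle>2$ for every Clarke subgradient $w$ of $J$. For $|v|\le1/4$, the function $J_v$ has no Clarke critical point.

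Set $\bar v=v+(0,\frac45,0)$ and consider the equations in $h\in\mathbb R^3$
$$
\langle h,\bar v\rangle=0,\qquad|h|^2=1-|\bar v|^2,\qquad h^3=-\bar v^3,
$$
where the superscript $3$ denotes the third coordinate. For $v=0$ they have the solution $(\frac35,0,0)$, at which their gradients are independent. By the implicit function theorem they have a nearby solution for all small $v$.

The vectors $c_\pm=\bar v\pm h$ have norm one and are close to $b_\pm$. The third coordinate of $c_+$ is exactly $0$.

At a positive multiple of $c_+$, the program selects the first argument of the maximum, and the norm in $\psi_+$. Both relu nodes receive $0$ and contribute nothing to the derivative. AD applied to $J_v$ thus returns $c_+-\bar v=h$. At a positive multiple of $c_-$, the program selects the second argument and the norm in $\psi_-$, and AD returns $c_--\bar v=-h$. Since
$$
\tfrac\gamma2c_\pm\mp\gamma h=\tfrac\gamma2c_\mp,
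$$
the points $\frac\gamma2c_\pm$ form an orbit of period two.

For variable steps, set $x_k=\frac{\gamma_k}2c_+$ for even $k$ and $x_k=\frac{\gamma_k}2c_-$ for odd $k$. This sequence tends to $0$ and satisfies the recursion with errors of norm $|\gamma_{k+1}-\gamma_k|/2=o(\gamma_k)$. ∎
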